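# SHARP ITERATION BOUNDS FOR A CURVILINEAR GAUSS-NEWTON METHOD ON SMOOTH LEAST-SQUARES PROBLEMS WITH COMPACT LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Martínez and Santos proved that, on a compact level set, their curvilinear Gauss-Newton algorithm reaches gradient norm $\epsilon$ in finitely many iterations. The standard bound for such methods is $O(\epsilon^{-2})$. Suppose that the residual is $C^p$, $p\ge2$, that the iterates stay in a compact set, and that the Hessian has nullity at most $\kappa$ at the stationary points of that set. We prove that the number of iterations with gradient norm above $\epsilon$ is $O(\epsilon^{-1-(\kappa-1)/(p-1)})$ if $1\le\kappa<p$, and $O(\epsilon^{-2}/\log^p(1/\epsilon))$ if $\kappa=p$. No Łojasiewicz inequality or error bound is assumed. We construct examples showing that, for this algorithm, these bounds and the bound $O(\epsilon^{-2})$ for $\kappa>p$ cannot be lowered by any prescribed factor tending to infinity.

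**Key Words:** Nonlinear least squares, Curvilinear search, Worst-case complexity, Near-critical values.

## 1. INTRODUCTION

Our subject is the problem

$$\text{Minimize}\quad f(x)=\tfrac12\|F(x)\|^2, \tag{1}$$

where $F:\Omega\to\mathbb R^m$, $\Omega\subset\mathbb R^n$ is open and the norm is euclidean. We write $J$ for the Jacobian of $F$ and $g=J^TF$ for the gradient of $f$.

Martínez and Santos [9] solve (1) by searching along a parabola that leaves the current point in a scaled gradient direction and ends at a safeguarded inexact Gauss-Newton point. For $F\in C^1$ and a compact level set, their convergence theorem [9, Theorem 3.2(b)] gives an index $k$ with $\|g(x^k)\|\le\epsilon$. It does not estimate $k$.

Later work on descent methods offers two kinds of estimates:

a) With a Lipschitz gradient, $O(\epsilon^{-2})$ iterations suffice. Gratton, Sim and Toint [6] refined this to $o(\epsilon^{-2})$ for each fixed problem. Cartis, Gould and Toint [5] showed that the exponent 2 is sharp for steepest descent, using examples whose iterates go to infinity.

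b) If $f$ is analytic, or satisfies a Łojasiewicz inequality, bounded iterates converge and better rates hold [1, 2]. For functions definable in an o-minimal structure, Josz [8] obtained a rate for the gradient method that corresponds to $o(\epsilon^{-1})$. These hypotheses can fail for $C^\infty$ functions.

We determine what finite smoothness gives when the iterates stay in a compact set. Let $F\in C^p$, where $p\ge2$ is an integer. Let $\kappa$ bound the nullity of $\nabla^2f$ at the stationary points of that set; $\kappa=n$ is always allowed. For $0<\epsilon\le\frac12$ define

$$\Phi(\epsilon)=\begin{cases}\log(1/\epsilon)&\text{if }\kappa=0,\\ \epsilon^{-1-(\kappa-1)/(p-1)}&\text{if }1\le\kappa<p,\\ \epsilon^{-2}/\log^p(1/\epsilon)&\text{if }\kappa=p,\\ \epsilon^{-2}&\text{if }\kappa>p.\end{cases} \tag{2}$$

We prove that the algorithm of [9], without modification, has only $O(\Phi(\epsilon))$ iterations with $\|g(x^k)\|>\epsilon$. We also prove that this is sharp whenever $1\le\kappa\le n$. The first and last upper bounds in (2) are classical, and the two in the middle improve on a). The exponent depends on $\kappa$ rather than on the number of variables. For $C^\infty$ problems it is arbitrarily close to the exponent 1 of b).

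The upper bound combines the Lyapunov-Schmidt reduction with Yomdin's quantitative Sard theorem [15, 16]. When $\kappa=p$, Yomdin's estimate gives no gain, and we prove a logarithmic estimate that we have not seen elsewhere. The examples adapt Whitney's critical arc [14] so that a discrete method follows it exactly. The device of prescribing the iterates and then interpolating a function is used in [5, 10].

A different line of work designs algorithms for fixed dimension that sample grids or separating hyperplanes [4, 7, 13, 17]. Their exponents can be smaller than those in (2). Our sharpness statement concerns the algorithm of [9], not all algorithms.

Section 2 recalls the algorithm and proves the upper bounds. Section 3 contains the examples, and Section 4 discusses the scope of the results.

## 2. THE ALGORITHM AND THE NEW BOUNDS

Fix $\eta\in[0,1)$, $\theta_1,\theta_2\in(0,1)$, $\theta_3\in(0,\frac12)$ and $0<\theta_1\overline M\le\underline M\le\overline M$. Write $F_k,J_k,g_k$ for the values at $x^k$. The letters $c,C$ denote positive constants that may change from line to line.

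**Algorithm 2.1** (Martínez and Santos [9])

*Step 1:* Stop if $g_k=0$. Otherwise put $d_1=-D_kg_k$, where $D_k$ is diagonal and its $i$-th entry is the point of $[\underline M,\overline M]$ nearest to $(x^k_i)^2$.

*Step 2:* Find $w_k$ with $\|J_k^TJ_kw_k+g_k\|\le\eta\|g_k\|$.

*Step 3:* Let $v_k$ minimize $\|J_kv+F_k\|$ over the span of $g_k$ and $w_k$.

*Step 4:* Put $d_2=v_k$ if

$$g_k^Tv_k\le-\theta_1\|g_k\|\,\|v_k\|\quad\text{and}\quad \underline M\|g_k\|\le\|v_k\|\le\overline M\|g_k\|. \tag{3}$$

If (3) fails, put $d_2=d_1$.

*Step 5:* Define

$$d(t)=t^2d_2+\frac{g_k^Td_2}{g_k^Td_1}\,t(1-t)\,d_1 .$$

Starting from $t=1$, test whether

$$f(x^k+d(t))\le f(x^k)+\theta_2\,g_k^Td(t). \tag{4}$$

A point outside $\Omega$ fails the test. After each failure, replace $t$ by some $\tilde t\in(0,t)$ with $\theta_3\|d(t)\|\le\|d(\tilde t)\|\le(1-\theta_3)\|d(t)\|$. When (4) holds, put $x^{k+1}=x^k+d(t)$.

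We begin with the standard decrease estimate.

**Theorem 2.1**

Let $F\in C^2(\Omega)$ and let $K\subset\Omega$ be compact. There are $c,C>0$ such that, if $x^k\in K$ and $g_k\ne0$, then Step 5 makes at most $C$ trials and

$$f(x^k)-f(x^{k+1})\ge c\|g_k\|^2. \tag{5}$$

**Proof.**

Both $d_1$ and $d_2$ satisfy (3) in place of $v_k$. Each trial vector $d$ is a nonnegative combination of them, so $g_k^Td\le-\theta_1\|g_k\|\,\|d\|$.

The gradient and the Hessian are bounded on a compact neighborhood of $K$. By Taylor's formula, there is therefore $c'>0$ such that (4) holds whenever $\|d\|\le c'\|g_k\|$.

The first trial has norm between $\underline M\|g_k\|$ and $\overline M\|g_k\|$. Hence the number of trials is bounded, and the accepted one has norm at least $\min\{\underline M,\theta_3c'\}\|g_k\|$. Substitution in (4) gives (5). □

By (5), iterates whose gradient norm is about $\gamma$ have values of $f$ that are at least $c\gamma^2$ apart. We shall estimate how many such values there can be. We use two published facts about polynomials $P$ of degree at most $d$ on a cube $S\subset\mathbb R^\kappa$ of side $h$.

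**(Y)** (Yomdin [15]; see also [16, Chapter 1].) For every $\gamma>0$, the set $\{P(u):u\in S,\ \|\nabla P(u)\|\le\gamma\}$ can be covered by $C(\kappa,d)$ intervals of length $\gamma h$.

**(R)** (Brudnyi and Ganzburg [3].) If $A\subset S$ has positive volume, then $\sup_S|P|\le(4\kappa\operatorname{vol}S/\operatorname{vol}A)^d\sup_A|P|$.

**Theorem 2.2**

Let $\kappa\ge1$ and $p\ge2$, and let $\varphi$ be a real $C^p$ function near a closed cube $Q\subset\mathbb R^\kappa$. For small $\gamma>0$, put $\Sigma=\{u\in Q:\|\nabla\varphi(u)\|\le\gamma\}$. Then $\varphi(\Sigma)$ can be covered by $O(\Phi(\gamma))$ intervals of length $\gamma^2$.

**Proof.**

Rescaling only affects constants. So we assume that $Q=[0,1]^\kappa$ and that $\|D^i\varphi\|\le1$ on $Q$ for $1\le i\le p$, in the operator norm of multilinear forms. If $\kappa>p$, the assertion holds because $\varphi(Q)$ is bounded.

The case $\kappa<p$ is Yomdin's, and we repeat his argument because it is needed again below. Put $h=\gamma^{1/(p-1)}\ge\gamma$. Divide $Q$ into equal dyadic cubes, called *cells*, with side in $(h/2,h]$. On a cell, a Taylor polynomial $P$ of degree $p-1$ satisfies

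$$|\varphi-P|\le Ch^p=C\gamma h,\qquad\|\nabla\varphi-\nabla P\|\le C\gamma .$$

By (Y), for every cell $S$,

$$\varphi(\Sigma\cap S)\ \text{ is covered by }C\text{ intervals of length }\gamma h. \tag{6}$$

Each cell thus needs $O(h/\gamma)$ intervals of length $\gamma^2$. The total is $O(h^{1-\kappa}/\gamma)$, which proves the case $\kappa<p$.

From now on $\kappa=p$. Define

$$\rho(u)=\max_{1\le i\le p-1}\|D^i\varphi(u)\|^{1/(p-i)}.$$

Then $\|\nabla\varphi\|\le\rho^{p-1}$. If $u,u'\in Q$ and $\delta=\|u'-u\|$, Taylor's formula gives

$$\|D^i\varphi(u')\|\le\sum_{j=0}^{p-i}\rho(u)^{p-i-j}\frac{\delta^j}{j!}\le(\rho(u)+\delta)^{p-i}.$$

Hence $\rho$ is 1-Lipschitz. Put

$$\ell=\Big\lfloor\frac{\log_2(1/\gamma)}{2p^2}\Big\rfloor,\qquad t=2^{-\ell},\qquad Z=\{u\in Q:\rho(u)\le t\}.$$

We show that each of $\varphi(\Sigma\setminus Z)$ and $\varphi(Z)$ is covered by $O(\gamma^{-2}\ell^{-p})$ intervals of length $\gamma^2$.

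*The set $\Sigma\setminus Z$.* Let $\sigma=t^2$. The choice of $\ell$ gives $h\le\sigma^{p-1}\le\sigma$. Consider a dyadic cube $S$ of side $\sigma$ that contains a point $u\in\Sigma\setminus Z$. Let $P$ be the vector Taylor polynomial of $\nabla\varphi$ at $u$, of degree $p-2$.

For some $i\le p-1$ we have $\|D^i\varphi(u)\|>t^{p-i}$. Rescale $S$ to the unit cube and use the equivalence of norms on polynomials. This gives

$$\sup_S\|P\|\ge c\,\sigma^{i-1}t^{p-i}\ge c\,\sigma^{p-2}t .$$

On the cells in $S$ that meet $\Sigma$ we have $\|\nabla\varphi\|\le\gamma+\sqrt p\,h$. On those cells, therefore,

$$\|P\|\le C\sigma^{p-1}\le Ct\sup_S\|P\|.$$

Apply (R), with $d=p$, to the largest component of $P$. It shows that these cells occupy a fraction at most $Ct^{1/p}$ of $S$.

Thus at most $Ct^{1/p}h^{-p}$ cells meet $\Sigma\setminus Z$. By (6), the number of intervals needed is at most

$$Ct^{1/p}h^{1-p}/\gamma=C\,2^{-\ell/p}\gamma^{-2}=O(\gamma^{-2}\ell^{-p}).$$

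*The set $Z$.* For $A\subset\mathbb R$, let $|A|_*$ be the infimum of the total length of finite covers of $A$ by intervals of length at least $t^p$. For $0\le i\le\ell$, define

$$\mu_i=\max\Big\{\frac{|\varphi(Z\cap S)|_*}{\operatorname{vol}S}:\ S\subset Q\text{ a dyadic cube of side }2^it\Big\}.$$

If a cube of side $\sigma\ge t$ meets $Z$, then $\rho\le(1+\sqrt p)\sigma$ on it, so $\varphi$ varies there by at most $C\sigma^p$. Hence $\mu_i\le C$. We claim that, for some $q_0$ and $C$ depending only on $p$,

$$\mu_i\le\tfrac12\,\mu_{i-q}+Cq^{-p}\qquad\text{for all integers }q_0\le q\le i. \tag{7}$$

Fix a dyadic cube $S$ of side $\sigma=2^it$. For $r>0$, let $w_r=(\rho/r)^{p-1}$ where $\rho\le r$, and $w_r=0$ elsewhere. Consider the radii $r=2^{-j}\sigma$ with $j$ an integer in $[q/4,q/2]$. For $q\ge8$ there are at least $q/8$ of them, and the sum of their functions $w_r$ is at most 2 at every point. So we can fix one such $r$ for which $w=w_r$ has mean at most $16/q$ on $S$.

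Let $\beta=2^{-2p-5}/\sqrt p$. Partition $S$ into equal dyadic cubes $B$ of side $s\in(\beta qr/2,\beta qr]$. This is possible for large $q_0$, since then $\beta qr\le\sigma$.

For each $\lambda\in[0,1]$, the mean of $w(\lambda u+(1-\lambda)u')$ over $u,u'\in B$ is at most $2^p$ times the mean of $w$ on $B$. To see this, change variables in whichever of $u,u'$ has weight at least $\frac12$. Consequently there is a point $u_B\in B$ such that the line integral

$$I(u)=\int_{[u,u_B]}w\qquad(u\in B)$$

has mean on $B$ at most $2^p\sqrt p\,s$ times the mean of $w$ on $B$. The mean of $I$ on $S$ is then at most

$$2^p\sqrt p\,s\cdot16/q\le2^{-p-1}r.$$

Call $u$ *good* if $I(u)<2^{-p}r$. The points that are not good fill at most half of $S$.

Suppose that $u\in B$ is good and $\rho(u)\le r/2$. Then $\rho<r$ along $[u,u_B]$. Otherwise the segment would contain a piece of length at least $r/2$ on which $r/2\le\rho\le r$, and this would give $I(u)\ge2^{-p}r$. Therefore

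$$|\varphi(u)-\varphi(u_B)|\le r^{p-1}I(u)\le r^p. \tag{8}$$

Now divide $S$ into dyadic cubes $S'$ of side $2^{-q}\sigma\ge t$, and keep those that meet $Z$. Recall that $r\ge2^{-q/2}\sigma$. For large $q_0$, on each kept cube we have $\rho\le r/2$, and $\varphi$ varies by at most $r^p$.

If a kept cube $S'$ contains a good point, (8) shows that $\varphi(S')$ lies within $2r^p$ of some $\varphi(u_B)$. The intervals of radius $2r^p$ about the numbers $\varphi(u_B)$ each have length at least $t^p$. Their total length is

$$4r^p(\sigma/s)^p\le Cq^{-p}\operatorname{vol}S.$$

The other kept cubes have total volume at most $\frac12\operatorname{vol}S$, so they contribute at most $\frac12\mu_{i-q}\operatorname{vol}S$. This proves (7).

We deduce by induction that $\mu_i\le C'i^{-p}$ for $1\le i\le\ell$. For $i<4pq_0$ this follows from $\mu_i\le C$, if $C'$ is large. For the other $i$, take $q=\lfloor i/(4p)\rfloor\ge i/(8p)$. Since $(1-\frac1{4p})^p\ge\frac34$, inequality (7) gives

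$$\mu_i\le\big(\tfrac23C'+C(8p)^p\big)\,i^{-p}\le C'i^{-p},$$

again if $C'$ is large.

Taking $i=\ell$, we obtain $|\varphi(Z)|_*\le C'\ell^{-p}$. Since $t^p\ge\gamma^2$, the set $\varphi(Z)$ is covered by $O(\gamma^{-2}\ell^{-p})$ intervals of length $\gamma^2$. □

We can now prove the main result. Let $N(\epsilon)$ be the number of all indices $k$ with $\|g_k\|>\epsilon$, and let $k(\epsilon)$ be the first index with $\|g_k\|\le\epsilon$. Then $k(\epsilon)\le N(\epsilon)$.

**Theorem 2.3**

Let $F\in C^p(\Omega)$, $p\ge2$. Suppose that the iterates of Algorithm 2.1 lie in a compact set $K\subset\Omega$, and that $\dim\ker\nabla^2f(x)\le\kappa$ at every stationary point $x\in K$. Then:

(a) $N(\epsilon)\le C\Phi(\epsilon)$ for $0<\epsilon\le\frac12$, where $C$ depends only on $F$, $K$, $p$, $\kappa$ and the parameters of the algorithm. A bound of the same form holds for the number of evaluations of $F$ and $J$ needed to reach $x^{k(\epsilon)}$.

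(b) If $1\le\kappa<p$, then $\min_{i\le k}\|g_i\|=O(k^{-(p-1)/(p+\kappa-2)})$.

(c) If $F\in C^\infty$, then $N(\epsilon)=O(\epsilon^{-1-\delta})$ for every $\delta>0$, whatever the rank of the Hessian.

**Proof.**

Let $\bar x\in K$ be stationary, with nullity $\kappa'\le\kappa$. Take orthogonal coordinates $(u,y)$ centered at $\bar x$, where $u\in\mathbb R^{\kappa'}$ runs along the kernel of the Hessian. Then $\nabla^2_{yy}f(\bar x)$ is nonsingular.

The implicit function theorem gives a $C^{p-1}$ map $Y$ with $Y(0)=0$ and $\nabla_yf(u,Y(u))=0$. Put $\varphi(u)=f(u,Y(u))$. Its gradient $\nabla_uf(u,Y(u))$ is $C^{p-1}$, so $\varphi$ is $C^p$. If $\kappa'=n$, there is no variable $y$ and $\varphi=f$.

On a small neighborhood $U$ of $\bar x$, nonsingularity gives $\|y-Y(u)\|\le C\|\nabla_yf(u,y)\|$. Hence, if $x=(u,y)\in U$ and $\|g(x)\|\le\gamma$, then

$$\|\nabla\varphi(u)\|\le C\gamma,\qquad|f(x)-\varphi(u)|\le C\gamma^2. \tag{9}$$

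Shrink $U$ so that $u$ stays in a closed cube near which $\varphi$ is defined. If $\kappa'\ge1$, Theorem 2.2 and (9) cover these values $f(x)$ by $O(\Phi(\gamma))$ intervals of length $\gamma^2$. Here we use that the order of $\Phi$ increases with $\kappa$. If $\kappa'=0$, then $\varphi$ is a constant and $O(1)$ intervals suffice.

Finitely many neighborhoods $U$ cover the stationary points of $K$. By compactness, they also cover $\{x\in K:\|g(x)\|\le\gamma_0\}$ for some small $\gamma_0>0$.

Fix $\gamma\le\gamma_0$ and consider the indices with $\gamma/2<\|g_k\|\le\gamma$. By (5), their values $f(x^k)$ are at mutual distance at least $c\gamma^2/4$. An interval of length $\gamma^2$ contains a bounded number of them. So there are $O(\Phi(\gamma))$ such indices if $\kappa\ge1$, and $O(1)$ if $\kappa=0$.

Sum over the numbers $\gamma=2^{-i}\gamma_0>\epsilon$, $i\ge0$. For $\kappa=0$ there are $O(\log(1/\epsilon))$ terms. For $\kappa\ge1$ and small $\gamma_0$ we have $\Phi(\gamma/2)\ge2\Phi(\gamma)$, so the sum is $O(\Phi(\epsilon))$. By (5), at most $\max_Kf/(c\gamma_0^2)$ indices have $\|g_k\|>\gamma_0$. This proves the bound on $N(\epsilon)$, and Theorem 2.1 gives the bound on evaluations.

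For (b), note that $\min_{i\le k}\|g_i\|>\epsilon$ implies $k+1\le C\Phi(\epsilon)$. For (c), apply (a) with $\kappa=n$ and $p$ large. □

**Remark 1.**

If the level set $\{x\in\Omega:f(x)\le f(x^0)\}$ is compact, as in [9], it can serve as $K$. The constant is then the same for all starting points in it.

For a single infinite run we may instead take $K$ to be the closure of the sequence, so that only the limit points enter the condition on $\kappa$. If $F(x^k)\to0$, then $\nabla^2f=J^TJ$ at those points, and the nullity is the rank deficiency of $J$. For example, a $C^2$ problem of this kind with rank deficiency one needs $O(1/\epsilon)$ iterations, for any $n$.

**Remark 2.**

The bound on $N(\epsilon)$ uses only (5) and $f\in C^p$. It therefore holds for every method satisfying (5), under the same hypotheses on $K$.

The argument also applies when $f(x^k)-f(x^{k+1})\ge c\|g_{k+1}\|^{3/2}$, as in cubic regularization [11]. If $p\ge3$ and $1\le\kappa<p$, then $\gamma h\ge\gamma^{3/2}$, and (6) and (9) give $N(\epsilon)=O(\epsilon^{-1/2-(\kappa-1)/(p-1)})$. We do not claim that this last bound is sharp.

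## 3. WORST-CASE EXAMPLES

**Theorem 3.1**

Let $p\ge2$ and $1\le\kappa\le n$, and fix the parameters of Algorithm 2.1. Let $\omega$ be a positive function with $\omega(\epsilon)\to\infty$ as $\epsilon\to0$. There are $F\in C^p(\mathbb R^n,\mathbb R^{n+1})$ and $x^0$ such that:

(a) $f$ has compact level sets, the origin is the only zero of $F$, and $\operatorname{rank}J(0)=n-\kappa$.

(b) The iterates do not depend on the choices left open in the algorithm, and they converge to the origin.

(c) $k(\epsilon)\ge\Phi(\epsilon)/\omega(\epsilon)$ for a sequence of values $\epsilon\to0$.

There is also a problem satisfying (a) and (b) for which $k(\epsilon)\ge\Phi(\epsilon)\exp(-C\sqrt{\log(1/\epsilon)})$ for all small $\epsilon$.

By Remark 1, Theorem 2.3 applies to these runs with the same $p$ and $\kappa$. The proof needs two lemmas, in which all constants depend only on $p$ and $\kappa$. The first constructs a long path whose distant parts stay well apart.

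**Lemma 3.1**

For each integer $\ell\ge1$ there are integers $R=R_\ell\ge2$ and $L\ge3^{\kappa\ell}-1$, and a self-avoiding path $z:\mathbb R\to\mathbb R^\kappa$ along the edges of $\mathbb Z^\kappa$, parametrized by length, such that:

(i) $z(s)=se_1$ for $s\le0$; $z([0,L])\subset[0,R]^\kappa$; and $z(s)=(R,\dots,R)+(s-L)e_1$ for $s\ge L$.

(ii) $|i-j|\le C\|z(i)-z(j)\|^p$ for all integers $i,j$.

(iii) $R_\ell$ increases with $\ell$. Up to constant factors it equals $3^\ell$ if $\kappa<p$, $\ell3^\ell$ if $\kappa=p$, and $3^{\kappa\ell/p}$ if $\kappa>p$.

**Proof.**

In the grid $\{0,\dots,3^\ell-1\}^\kappa$, call the triadic subcubes with $3^i$ points per side *blocks of order $i$*. Peano's construction lists the grid from the origin to the opposite corner, so that consecutive points are neighbors and each block is listed without interruption. (List $\{0,1,2\}^\kappa$ in serpentine order. Replace each point $a$ by a copy of the list for $\ell-1$, reflected in every coordinate $i$ for which $\sum_{j\ne i}a_j$ is odd.)

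Stretch each axis as follows. If $3^i$ is the largest power of 3 dividing $a$, say that the gap between $a-1$ and $a$ has order $i$, and give it width $G_i=\lceil3^{\kappa i/p}\rceil$. The stretched grid has side

$$R=2\sum_{i=0}^{\ell-1}3^{\ell-1-i}G_i,$$

which gives (iii). Call the stretched grid points *vertices*. Join consecutive vertices by segments, called *links*, and add the two rays in (i).

Distinct blocks of order $i$ are at distance at least $G_i$. A link across a gap of order $j$ joins two distinct blocks of order $j$. Hence the length of the path inside a block of order $i+1$ is at most

$$\sum_{j=0}^i3^{\kappa(i+1-j)}G_j\le C3^{\kappa i}\le CG_i^p .$$

Considering the smallest block that contains two given vertices, we obtain (ii) for vertices.

Now take any two lattice points of the path, at distance $d\ge1$. Suppose first that each is within $d$ of an end of its link or ray. These ends are at most $3d$ apart, so the length of the path between the two points is at most $2d+C(3d)^p$.

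Otherwise, one of the points is farther than $d$ from every end of its link or ray. If it is on a ray, the other point is on the same ray. If it is on a link across a gap of order $j$, then $G_j>d$, and the other point is on a parallel link across the same gap. Corresponding ends of these links are at most $d$ apart, so the links join the same two blocks of order $j$. Since blocks are listed without interruption, the links coincide. In both cases the length between the points is $d$. □

The second lemma makes gradient steps follow this path. We use the following case of Whitney's extension theorem [12, Chapter VI, Theorem 4].

**(W)** Let $E\subset\mathbb R^\kappa$ be closed, and let $a:E\to\mathbb R$ satisfy $|a(\xi)|\le M$ and $|a(\xi)-a(\xi')|\le M\|\xi-\xi'\|^p$. Then $a$ has a $C^{p-1}$ extension to $\mathbb R^\kappa$ whose derivatives of orders $1,\dots,p-1$ vanish on $E$. Its derivatives of orders $0,\dots,p-1$ are bounded and Lipschitz, with constants at most $CM$.

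**Lemma 3.2**

There are $c_0\in(0,1]$ and $c_1>0$ with the following property. Let $\ell\ge1$, $\gamma=\gamma_\ell=c_0R_\ell^{1-p}$ and $0<\lambda\le\frac1{10}$. There are $\psi\in C^\infty(\mathbb R^\kappa)$ and an arc $\Gamma\subset[-4,4]\times[0,1]^{\kappa-1}$ such that:

(i) $1\le\psi\le2$, and $\|D^i\psi\|\le1$ for $1\le i\le p$.

(ii) $\Gamma$ begins with the segment from $(-4,0,\dots,0)$ to $(-1,0,\dots,0)$ and ends with the segment from $(2,1,\dots,1)$ to $(4,1,\dots,1)$. In between, its first coordinate lies in $(-1,2)$.

(iii) $\nabla\psi=-\gamma e_1$ on these two segments, and $\gamma/2\le\|\nabla\psi\|\le\gamma$ on $\Gamma$.

(iv) The iteration $\xi\leftarrow\xi-\lambda\nabla\psi(\xi)$, started anywhere on the first segment, advances along $\Gamma$ and reaches the last segment. It needs at least $c_1\Phi(\gamma)$ steps to do so.

**Proof.**

Let $\zeta$ be the convolution of $z$ with a fixed even, nonnegative mollifier supported in $[-\frac1{10},\frac1{10}]$. This only rounds the corners. On any parameter interval of length $\frac1{10}$, the derivative $\zeta'$ is a convex combination of two fixed unit vectors that are equal or orthogonal. Thus $\zeta$ is a regular embedded curve.

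Near any lattice point the curve has one of finitely many shapes. So it has a tubular neighborhood of radius independent of $\ell$, which we take to be at most $\frac12$. On this tube, the parameter $\pi(x)$ of the nearest point is smooth, with derivatives of orders $1,\dots,p$ bounded by $C$. Let $\chi$ be a cutoff supported in the tube, equal to 1 near the curve, with derivatives up to order $p$ bounded by $C$.

For $0<\tau\le\frac1{10}$, to be chosen below, put

$$\nu(s)=-\frac{\zeta(s+\tau)-\zeta(s)}{\tau},\qquad V(s)=\int_0^s\nu^T\zeta' .$$

Then $\frac12\le\|\nu\|\le1$, the function $V$ is 1-Lipschitz, and the derivatives of $\nu$ are bounded independently of $\tau$ and $\ell$. On the tube define

$$\Psi_1(x)=V(\pi(x))+\nu(\pi(x))^T\big(x-\zeta(\pi(x))\big).$$

Its derivatives of orders $1,\dots,p$ are bounded by $C$. Since $V'=\nu^T\zeta'$, the terms containing $\nabla\pi$ cancel on the curve, and

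$$\nabla\Psi_1(\zeta(s))=\nu(s). \tag{10}$$

Next, assign the value $R^{-p}V(i)$ to each point $z(i)/R$, $i\in\mathbb Z$, that lies in $[-7,7]^\kappa$. By Lemma 3.1(ii) and $V(0)=0$, these data satisfy the hypothesis of (W) with $M=C$. Extend them and mollify at scale $1/R$. The result is a smooth function $\psi_0$ with $C^p$ norm at most $C$.

Put $\Psi_0(x)=R^p\psi_0(x/R)$. By Taylor's formula for the extension, $\Psi_0-V(i)$ and its derivatives up to order $p$ are bounded by $C$ within distance 2 of each of these points $z(i)$. Hence $\chi\cdot(\Psi_1-\Psi_0)$ has $C^p$ norm at most $C$ on $[-5R,5R]^\kappa$. It follows that

$$\psi_1(\xi)=\psi_0(\xi)+R^{-p}\big[\chi\cdot(\Psi_1-\Psi_0)\big](R\xi)$$

has $C^p$ norm at most $C$ on $[-5,5]^\kappa$, uniformly in $\ell$ and $\tau$.

Multiply $\psi_1$ by a fixed cutoff supported in that cube and equal to 1 near $[-4,4]^\kappa$. Then multiply by a small constant $c_0$ and add $\frac32$. This gives a function $\psi$ satisfying (i).

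Let $\Gamma$ be the part of the curve $\zeta/R$ in $[-4,4]^\kappa$. By (10), $\nabla\psi(\zeta(s)/R)=\gamma\nu(s)$ on $\Gamma$. Properties (ii) and (iii) follow.

Finally choose $\tau=R\lambda\gamma=c_0\lambda R^{2-p}\le\frac1{10}$. On $\Gamma$ we then have

$$\zeta(s)/R-\lambda\nabla\psi(\zeta(s)/R)=\zeta(s+\tau)/R .$$

So the iteration follows the curve exactly. The number of steps between the two segments is at least

$$\frac L\tau\ge\frac{L}{R\gamma}=c_0\,\gamma^{-2}\frac{L}{R^p}.$$

By Lemma 3.1, $L/R^p$ is at least $cR^{\kappa-p}$ if $\kappa<p$, at least $c/\log^pR$ if $\kappa=p$, and at least $c$ if $\kappa>p$. Since $\gamma=c_0R^{1-p}$, this proves (iv). □

**Proof of Theorem 3.1.**

We place smaller and smaller copies of the functions of Lemma 3.2 one after another. Let $j_0$ be large. For $j\ge j_0$ put

$$b_j=2^{-j},\qquad o_j=-2b_j(4,1,\dots,1)\in\mathbb R^\kappa,\qquad\lambda_j=\underline M\,b_j^{2p}\le\tfrac1{10}.$$

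Let $(\ell_j)$ be an increasing sequence of integers, to be chosen at the end. No condition on $j_0$ will depend on it. Let $\psi_j$ be given by Lemma 3.2 for $\ell_j$ and $\lambda_j$, and define

$$\varphi_j(u)=b_j^{2p+2}\,\psi_j\Big(\frac{u-o_j}{b_j}\Big),\qquad\epsilon_j=b_j^{2p+1}\gamma_{\ell_j}.$$

Then $\varphi_{j+1}\le\varphi_j$ everywhere, and $\epsilon_{j+1}<\epsilon_j$.

*The function.* Fix a smooth nondecreasing $\vartheta$ that equals 0 on $(-\infty,-6]$ and 1 on $[-5,\infty)$. On the slab $-10b_j\le u_1\le-5b_j$, set

$$\varphi=\big(1-\vartheta(u_1/b_j)\big)\,\varphi_j+\vartheta(u_1/b_j)\,\varphi_{j+1}.$$

Set $\varphi=\varphi_{j_0}$ to the left of the first slab, and $\varphi=0$ for $u_1\ge0$. The pieces join smoothly in $\{u_1<0\}$.

On slab $j$, the quotient $\varphi/b_j^{2p+2}$ lies in $[2^{-2p-2},2]$, and its $C^p$ norm as a function of $u/b_j$ is bounded independently of $j$. Thus the derivatives of order $i\le p$ of $H=\sqrt{2\varphi}$ are $O(b_j^{p+1-i})$ there. It follows that $H\in C^p(\mathbb R^\kappa)$, and that $H$ and its derivatives up to order $p$ vanish on $u_1=0$. Also, $\nabla H$ and $\nabla^2\varphi$ are uniformly as small as we wish when $j_0$ is large.

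*The trajectory.* Let $u^0=o_{j_0}-2b_{j_0}e_1$ and $u^{k+1}=u^k-\underline M\nabla\varphi(u^k)$. For $-10b_j\le u_1\le-6b_j$, this is the iteration of Lemma 3.2 in the variable $\xi=(u-o_j)/b_j$, with $\xi_1\in[-2,2]$.

The last segment of arc $j$ and the first segment of arc $j+1$ lie on the same line, and both cross the strip $-6b_j\le u_1\le-5b_j$. On that part of the line,

$$\nabla\varphi=-\Big[(1-\vartheta)\epsilon_j+\vartheta\epsilon_{j+1}+\frac{\vartheta'}{b_j}(\varphi_j-\varphi_{j+1})\Big]e_1 .$$

The bracket lies between $\epsilon_{j+1}$ and $Cb_j^{2p+1}$. So the iterates cross the strip along the line, with steps shorter than $b_{j+1}$ if $j_0$ is large. They enter slab $j+1$ on the first segment of its arc.

By induction they traverse every arc, and $u^k\to0$. Until arc $j$ has been traversed, $\|\nabla\varphi(u^k)\|\ge\epsilon_j/2$. Arc $j$ alone takes at least $c_1\Phi(\gamma_{\ell_j})$ steps.

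*The least-squares problem.* Choose a smooth $W\ge0$ on $\mathbb R^\kappa$ that tends to infinity at infinity and vanishes exactly on the compact set $\{0,u^0,u^1,\dots\}$. Its gradient also vanishes on that set. For $x=(u,y)\in\mathbb R^\kappa\times\mathbb R^{n-\kappa}$, define

$$F(x)=(H(u),\,W(u),\,y,\,0,\dots,0)\in\mathbb R^{n+1},\qquad x^0=(u^0,0).$$

Since $H(u^k)>0$ and $\nabla H(0)=\nabla W(0)=0$, assertion (a) holds.

Suppose that $x^k=(u^k,0)$. Then $g_k=(H\nabla H,0)=(\nabla\varphi,0)$, evaluated at $u^k$, and $J_kg_k$ is a nonzero multiple of $F_k$. Whatever $w_k$ is, Step 3 therefore gives $J_kv_k=-F_k$. For large $j_0$ this implies

$$\|v_k\|\ge\frac{H}{\|\nabla H\|}=\frac{\|g_k\|}{\|\nabla H\|^2}>\overline M\|g_k\|.$$

So (3) fails and $d_2=d_1$.

Again for large $j_0$, all $(x_i^k)^2$ are less than $\underline M$, so $D_k=\underline MI$. The first trial point is thus $(u^{k+1},0)$. At this point and at $x^k$, the function $f$ equals $\varphi$. The point passes (4), because we can ensure $\underline M\sup\|\nabla^2\varphi\|\le2(1-\theta_2)$. Hence $x^k=(u^k,0)$ for all $k$, which proves (b).

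*The count.* The function $\epsilon^2\Phi(\epsilon)$ is nondecreasing. Therefore

$$k(\epsilon)\ge c_1\Phi(\gamma_{\ell_j})\ge c_1\Big(\frac{\epsilon}{\gamma_{\ell_j}}\Big)^2\Phi(\epsilon)\qquad\text{for }0<\epsilon\le\epsilon_j/3. \tag{11}$$

At $\epsilon=\epsilon_j/3$, the factor in front of $\Phi(\epsilon)$ is $c_1b_j^{4p+2}/9$, which does not depend on $\ell_j$. Choose $\ell_j$ so large that $1/\omega(\epsilon_j/3)$ is below this factor. This proves (c).

For the last assertion, take $\ell_j=j^2$ instead. By Lemma 3.1(iii), both $\log(1/\gamma_{\ell_j})$ and $\log(1/\epsilon_j)$ equal $aj^2+O(j)$, with the same $a>0$. If $\epsilon_{j+1}/3<\epsilon\le\epsilon_j/3$, the factor in (11) is then at least $e^{-Cj}$, and $j=O(\sqrt{\log(1/\epsilon)})$. □

## 4. CONCLUSIONS

For $C^p$ residuals with $p\ge2$ and iterates in a compact set, we have replaced the finite termination statement of [9] by the bound (2). The bound is sharp for that algorithm, in the sense of Theorem 3.1, for every $1\le\kappa\le n$.

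The outcome depends on how the smoothness compares with the nullity of the Hessian. If $p>\kappa$, the exponent is smaller than 2. If $p=\kappa$, the gain is the factor $\log^p(1/\epsilon)$. If $p<\kappa$, no prescribed gain is possible, even when the iterates converge to the only zero of $F$. In the examples the algorithm reduces to steepest descent with a constant step, so the lower bounds apply to that method too.

The results give no rate for residuals that are only $C^1$, and Theorem 2.3 does not assert convergence of the whole sequence. Its constant comes from a compactness argument and may be large. We have made no numerical experiments.

The examples rely on the length test in (3), which rejects every Gauss-Newton direction along the run. We leave open whether a curvilinear search that accepts longer directions has a smaller worst-case exponent.
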